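# Lowering the error floor for nonconvex Polyak–Łojasiewicz functions with a bounded sum of gradient jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider possibly nonconvex functions on $\mathbb R^n$ that satisfy the Polyak–Łojasiewicz condition with constant $\mu$. Along every segment, the gradient is $L$-Lipschitz apart from jumps of total size at most $\Delta$. A gradient method of Stonyakin reaches an error of order $\Delta^2/\mu$. We show that, starting from this level, the best expected error of a randomized method after $N$ exact oracle calls is of order $\Delta^2/(\mu\ln N)$, provided that $L\ge4\mu$ and $(nL/\mu)^2\le N\le e^{cn}$. The upper bound is attained by a random search that only compares function values. The lower bound holds for every local oracle. If the dimension is large enough in terms of $N$, the level $\Delta^2/\mu$ can be improved by at most a constant factor.

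## 1. Introduction

Gradient descent does not need convexity to converge linearly. It is enough that the gradient be Lipschitz and that the gradient dominance, or Polyak–Łojasiewicz (PL), condition hold [1]. For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ with minimum value $f^*$, we write this condition as

$$f(x)-f^*\le\frac{\|\xi\|^2}{2\mu}\qquad\forall x\in\mathbb R^n,\ \xi\in\partial f(x).\tag{1.1}$$

The norm is Euclidean and $\partial f$ is the Clarke subdifferential.

Stonyakin [2] combined the PL condition with the relaxed smoothness inequality

$$f(y)\le f(x)+\langle\xi,y-x\rangle+\frac L2\|y-x\|^2+\Delta\|y-x\|.\tag{1.2}$$

When $\|\xi\|>\Delta$, his step decreases $f$ by $(\|\xi\|-\Delta)^2/(2L)$. This gives linear convergence down to an error floor of order $\Delta^2/\mu$ [2, Theorem 4.1]. He also observed that $\Delta$ may describe nonsmoothness instead of noise, through the sum of the gradient jumps along a segment [2, Definition 3.1 and Remark 4.3].

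That class is defined for convex functions in [2] and for quasiconvex functions in [3]. The PL analysis needs neither assumption, so we drop them. Call $x$ a *kink* if $\partial f(x)$ has more than one element.

**Definition 1.1.** A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathcal J_n(L,\Delta)$, where $L,\Delta>0$, if

(i) every segment contains finitely many kinks;

(ii) the sum of $\operatorname{diam}\partial f(x)$ over the kinks of any segment is at most $\Delta$;

(iii) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ whenever $[x,y]$ contains no kink.

One-sided limits of the gradient along a segment belong to the subdifferential. Hence

$$\|\xi-\xi'\|\le L\|x-y\|+\Delta\qquad\forall\xi\in\partial f(x),\ \xi'\in\partial f(y),\tag{1.3}$$

and (1.2) follows by integration.

When $\Delta$ measures nonsmoothness, the oracle is exact, and there is no obvious reason for a floor to exist. We ask how far below it a method can go.

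Let $\mathcal F_n$ consist of the functions in $\mathcal J_n(L,\Delta)$ that satisfy (1.1) and $f(0)-f^*\le\Delta^2/\mu$. Thus we start where the guarantee of [2] ends. Put $\kappa=L/\mu$ and

$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_n}\big(\mathbb Ef(\hat x)-f^*\big).$$

The infimum is over randomized methods that output $\hat x$ after $N$ calls to the oracle $x\mapsto(f(x),\partial f(x))$. The letters $c$ and $C$ denote positive absolute constants. Our main result is that, for $\kappa\ge4$, $N\ge2$ and $n\ge C\ln N$,

$$\frac{c\,\Delta^2}{\mu\ln N}\ \le\ \mathcal E_N\ \le\ \frac{C\,\Delta^2}{\mu\ln\big(2+N/(n\kappa)\big)}.\tag{1.4}$$

The two sides have the same order when $(n\kappa)^2\le N\le e^{cn}$.

The closest earlier work is that of Kornowski and Shamir [4]. They proved that getting near an approximately stationary point of a general Lipschitz function takes a number of calls exponential in the dimension. Hardness persists when all near-stationary points are global minima [5]. The task is tractable for weakly convex functions [6], but these have no concave kinks. Goldstein stationary points can be found efficiently [7], but they need not lie near points with a small subgradient [4].

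These results do not determine the complexity of $\mathcal J_n(L,\Delta)$. We show that on this class the dimension in the exponent is replaced by $\Delta^2/(\mu\varepsilon)$, where $\varepsilon$ is the target error. Our lower bound borrows the central idea of [4], a hidden channel that starts at a point which is hard to locate. The additional work is to build such a channel under Definition 1.1 and the global condition (1.1), with the optimal order of the sum of jumps.

The contributions are as follows.

— Section 2 shows that the jumps contribute at most $\Delta r$ to the bias of Gaussian smoothing with standard deviation $r$, in every dimension and without convexity (Lemma 2.1).

— Section 3 proves the upper bound in (1.4) (Theorem 3.1 and Corollary 3.1). Without the PL condition, the same method gets near approximately stationary points at a cost linear in $n$ when the other parameters are fixed (Theorem 3.2).

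— Sections 4 and 5 prove the lower bound in (1.4). They also show, for $\kappa\ge4$, that the floor of [2] has the optimal order when $n\ge N^{CN}$, and for deterministic methods already when $n\ge N+3$ (Theorem 5.1).

## 2. Gaussian perturbations of functions with a bounded sum of jumps

We begin with an example of a nonconvex function in the class.

**Example 2.1.** Let $B_i$ be balls of radii $R_i>0$, and let $f(x)=\sum_i\lambda_i\operatorname{dist}(x,B_i)$ with weights of either sign. This is the Fermat–Torricelli–Steiner objective of [2], with repulsion allowed. A line meets each sphere at most twice, so $f\in\mathcal J_n\big(\sum_i|\lambda_i|/R_i,\ 2\sum_i|\lambda_i|\big)$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For a general Lipschitz function, the smoothing bias $\mathbb Ef(x+rg)-f(x)$ can be of order $r\sqrt n$ times the Lipschitz constant (see [8]). On our class the factor $\sqrt n$ disappears. The proof counts crossings by a random line, a Crofton-type argument similar in spirit to Kane's bound on Gaussian surface area [9].

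**Lemma 2.1.** *If $f\in\mathcal J_n(L,\Delta)$, then for all $x$ and $r>0$*

$$|\mathbb Ef(x+rg)-f(x)|\le\Delta r+\tfrac12Lnr^2.$$

*Proof.* 1. Assume $x=0$ and put $G=\nabla f$. The kinks form a null set by Fubini's theorem, and $G$ grows at most linearly by (1.3).

We use the following standard facts [10, Theorems 3.78, 3.107, 3.108 and Remark 3.104]. A locally bounded field whose restrictions to lines have locally uniformly bounded variation belongs to $BV_{\rm loc}$. Its derivative is the sum of an absolutely continuous part, a Cantor part and a jump part

$$(G^+-G^-)\otimes\nu\;\mathcal H^{n-1}|_\Gamma,$$

where $\nu$ is a unit normal to the jump set $\Gamma$. In any direction, each of the three parts is the integral, over parallel lines, of the corresponding part for the restriction of $G$. The same holds for their total variations.

In our case the restrictions are piecewise $L$-Lipschitz. So the Cantor part vanishes and, as measures,

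$$|\operatorname{div}G|\le Ln\,dz+\omega,\qquad\omega:=\|G^+-G^-\|\,\mathcal H^{n-1}|_\Gamma.\tag{2.1}$$

The jumps on each line add up to at most $\Delta$. Therefore, for $v\ne0$ and any Borel function $\varphi\ge0$ that is constant on lines parallel to $v$,

$$\int\varphi\,|\langle\nu,v\rangle|\,d\omega\le\Delta\|v\|\int_{v^\perp}\varphi(y)\,dy.\tag{2.2}$$

2\. Let $p_s$ be the density of $sg$, and put $S(s)=\int p_s\,d\omega$. For $\varphi(z)=\int_{\mathbb R}p_s(z-tv)\,dt$, the right side of (2.2) equals $\Delta$. We average this inequality over $v$ with density $p_s$. With $b=\sqrt{1+t^2}$,

$$p_s(v)\,p_s(z-tv)=p_{sb}(z)\,p_{s/b}(v-tz/b^2).$$

A normal variable with standard deviation $s/b$ has expected absolute value at least $\sqrt{2/\pi}\,s/b$, whatever its mean. Tonelli's theorem now gives

$$\sqrt{2/\pi}\int_{\mathbb R}\frac sb\,S(sb)\,dt\le\Delta.$$

Integrate over $s\in(0,r)$ and substitute $\rho=sb$. Since $b\ge1$ and $\int_{\mathbb R}b^{-3}dt=2$, we obtain

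$$\int_0^r\rho\,S(\rho)\,d\rho\le\sqrt{\pi/8}\,\Delta r\le\Delta r.\tag{2.3}$$

3\. The function $m(\rho)=\mathbb Ef(\rho g)$ is locally Lipschitz on $[0,\infty)$. For almost every $\rho$ we have $S(\rho)<\infty$, and integration by parts gives

$$m'(\rho)=-\rho\int\langle G,\nabla p_\rho\rangle\,dz=\rho\int p_\rho\,d(\operatorname{div}G).$$

By (2.1), $|m'(\rho)|\le Ln\rho+\rho S(\rho)$. It remains to integrate and apply (2.3). ∎

Next we show that one good point nearby forces a Gaussian step to succeed with a probability that does not depend on $n$ explicitly. Put

$$d(r)=3\Delta r+3Lnr^2.$$

**Lemma 2.2.** *If $f\in\mathcal J_n(L,\Delta)$ and $f(y)\le f(x)-2d(r)$, then*

$$\mathbb P\{f(x+rg)\le f(x)-d(r)\}\ge\frac1{16}\exp\Big(-\frac{\|y-x\|^2}{r^2}\Big).$$

*Proof.* Let $\bar\xi=\mathbb E\nabla f(y+rg)$ and $h(g)=f(y+rg)-f(y)-r\langle\bar\xi,g\rangle$. Let $g'$ be an independent copy of $g$. The Gaussian Poincaré inequality and (1.3) give

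$$\operatorname{Var}h\le\frac{r^2}2\,\mathbb E\|\nabla f(y+rg)-\nabla f(y+rg')\|^2\le r^2(\Delta+Lr\sqrt n)^2.$$

Together with Lemma 2.1, this yields $\mathbb Eh+2\sqrt{\operatorname{Var}h}\le d(r)$. By Chebyshev's inequality, $h\le d(r)$ with probability at least $3/4$. Also $\langle\bar\xi,g\rangle\le0$ with probability at least $1/2$. Hence $\mathbb P\{y+rg\in U\}\ge1/4$ for the set $U=\{f\le f(x)-d(r)\}$.

The density of $y+rg$ with respect to the law of $x+rg$ has second moment $\exp(\|y-x\|^2/r^2)$. By the Cauchy–Schwarz inequality,

$$\tfrac1{16}\le\mathbb P\{x+rg\in U\}\exp(\|y-x\|^2/r^2).\qquad∎$$

## 3. A random search method and estimates of its rate of convergence

We use the classical random search of Matyas [11] with a geometric grid of radii, as in [12]. What is new here is its analysis on $\mathcal J_n(L,\Delta)$.

> **Algorithm 1.** Random search with a random radius.
>
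> **Input:** $x^0$, $N$, and radii $r_j=2^{-j}r_0$ for $j=0,\dots,J-1$.
>
> For $k=0,\dots,N-1$:
> 1. Draw $j$ uniformly, and independently draw a standard Gaussian vector $g$.
> 2. If $f(x^k+r_jg)<f(x^k)$, set $x^{k+1}=x^k+r_jg$. Otherwise set $x^{k+1}=x^k$.
>
> **Output:** $x^N$.

The good point required by Lemma 2.2 comes from a standard variational argument.

**Lemma 3.1.** *Let $f$ be locally Lipschitz and $\gamma,\rho>0$. For every $x$ there is a point $y$ with $\|y-x\|\le\rho$ such that either $f(y)\le f(x)-\gamma\rho$ or $\operatorname{dist}(0,\partial f(y))\le\gamma$.*

*Proof.* Let $y$ minimize $f+\gamma\|\cdot-x\|$ over the closed ball of radius $\rho$ about $x$. If $y$ is on the boundary, the first alternative holds. Otherwise the optimality condition gives the second. ∎

**Theorem 3.1.** *Let $f\in\mathcal J_n(L,\Delta)$ satisfy (1.1) with $\kappa\ge1$. Let $f(x^0)-f^*\le H$ and $0<\varepsilon<H$. Suppose that*

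$$d(r_0)\ge\frac H{24n\kappa},\qquad d(r_{J-1})\le\frac\varepsilon{24n\kappa}.\tag{3.1}$$

*Then Algorithm 1 gives $\mathbb Ef(x^N)-f^*\le2\varepsilon$ whenever*

$$N\ge4224\,n\kappa J\,\ln\frac H\varepsilon\,\exp\Big(\frac{72\Delta^2}{\mu\varepsilon}\Big).\tag{3.2}$$

*Proof.* 1. Consider an iterate $x$ with $\delta=f(x)-f^*\in(\varepsilon,H]$. Since $d(r/2)\ge d(r)/4$, condition (3.1) provides a radius $r$ in the grid for which $d=d(r)$ satisfies

$$\frac\delta{96n\kappa}\le d\le\frac\delta{24n\kappa}.$$

Apply Lemma 3.1 with $\gamma=\sqrt{\mu\delta}$ and $\rho=2d/\gamma$. In the second alternative, (1.1) gives $f(y)-f^*\le\delta/2$. So $f(y)\le f(x)-2d$ in both cases. Moreover $(Lnr)^2\le Lnd/3\le\mu\delta/72$, and therefore

$$\frac{\|y-x\|^2}{r^2}\le\frac{36(\Delta+Lnr)^2}{\mu\delta}\le\frac{72\Delta^2}{\mu\varepsilon}+1.$$

By Lemma 2.2, the iteration reduces the error by at least $\delta/(96n\kappa)$ with probability at least

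$$p=\frac1{44J}\exp\Big(-\frac{72\Delta^2}{\mu\varepsilon}\Big).$$

2\. Let $Y_k=f(x^k)-f^*$ if this quantity exceeds $\varepsilon$, and $Y_k=0$ otherwise. The method is monotone, so part 1 gives

$$\mathbb EY_{k+1}\le\Big(1-\frac p{96n\kappa}\Big)\mathbb EY_k.$$

Under (3.2) we obtain $\mathbb EY_N\le\varepsilon$. Finally, $f(x^N)-f^*\le Y_N+\varepsilon$. ∎

**Remark 3.1.** Since $d(r/2)\le d(r)/2$, condition (3.1) can be met with $J=1+\lceil\log_2(H/\varepsilon)\rceil$. Crude bounds on the parameters suffice to run the method, because extending the range of radii by a factor $K$ adds only $\lceil\log_2K\rceil$ to $J$.

**Corollary 3.1.** *The upper bound in (1.4) holds for all $n,N\ge1$ and $\kappa\ge1$.*

*Proof.* Put $H=\Delta^2/\mu$, $M=N/(n\kappa)$ and $\varepsilon=144H/\ln M$. For large $M$, and with $J$ as in Remark 3.1, the right side of (3.2) is at most $Cn\kappa\sqrt M(\ln\ln M)^2$. This is at most $N-1$ once $M$ exceeds an absolute constant, which leaves one call for $f(0)$. For smaller $M$, output $0$. ∎

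The method also has a guarantee without (1.1). Call $x$ *$(\gamma,\rho)$-near-stationary* if $\operatorname{dist}(0,\partial f(y))\le\gamma$ for some $y$ with $\|y-x\|\le\rho$. This is the notion studied in [4].

**Theorem 3.2.** *Let $f\in\mathcal J_n(L,\Delta)$ and $f(x^0)-\inf f\le H$. Run Algorithm 1 with the single radius $r=\min\{\Delta/(Ln),\ \gamma\rho/(12\Delta)\}$. The expected number of indices $k<N$ for which $x^k$ is not $(\gamma,\rho)$-near-stationary is at most*

$$T=64H\Big(\frac{Ln}{\Delta^2}+\frac1{\gamma\rho}\Big)\exp\Big(\frac{144\Delta^2}{\gamma^2}\Big).$$

*In particular, a uniformly chosen one of $x^0,\dots,x^{N-1}$ is $(\gamma,\rho)$-near-stationary with probability at least $1-T/N$.*

*Proof.* Here $3\Delta r\le d(r)\le6\Delta r$, so $2d(r)/\gamma\le\rho$. Suppose that $x^k$ is not near-stationary. Lemma 3.1 with radius $2d(r)/\gamma$ gives a point $y$ with $f(y)\le f(x^k)-2d(r)$ and $\|y-x^k\|\le12\Delta r/\gamma$. By Lemma 2.2, the expected decrease at this iteration is at least

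$$\tfrac3{16}\Delta r\exp(-144\Delta^2/\gamma^2)\ge H/T.$$

The total decrease is at most $H$. ∎

## 4. A family of hard functions satisfying the gradient dominance condition

Each hard function is the minimum of two strongly convex functions. A method will see only the first. The second is smaller along a channel that starts at the minimizer of the first and leads to the global minimum. We bend all kink surfaces slightly, so that Definition 1.1 holds on every segment.

Start with a finite sum $P_0=\sum_i\lambda_i|\ell_i|$, where $\lambda_i>0$ and the $\ell_i$ are affine. Assume that

$$\|\nabla\ell_i\|\le\sqrt2,\qquad|\ell_i(0)|\le1,\qquad P_0(0)\le5,\qquad\Lambda:=\sum_i\lambda_i\ge1.\tag{4.1}$$

Let $\Pi$ be an orthogonal projector, and let $z,w$ be orthogonal vectors in its range with $\|z\|\le1=\|w\|$. Assume also that

$$2\|\Pi(x-z)\|\le P_0(x)-P_0(z)\le6\|\Pi(x-z)\|\qquad\forall x.\tag{4.2}$$

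For $0<\eta\le1/2000$, put $\sigma=\eta/(2\Lambda)$ and $q(x)=\sigma\|x\|^2$. Define

$$\begin{aligned}
P(x)&=\sum_i\lambda_i\big(|\ell_i(x)+q(x)|+q(x)\big),\\
A(x)&=\tfrac12\|x\|^2+P(x),\\
D(x)&=P(x)-P_0(z)-\beta\langle w,x\rangle+\eta(\|x\|^2-200),\\
f(x)&=A(x)+\min\{0,D(x)\}.
\end{aligned}$$

**Lemma 4.1.** *Under (4.1) and (4.2), there is $\beta\in[0,13]$ such that:*

*(a) $f(0)-f^*\le6$, and $f(x)-f^*\ge1/10$ whenever $D(x)\ge0$;*

*(b) $f$ satisfies (1.1) with $\mu=1/2$;*

*(c) $f\in\mathcal J_n(2,\ 12\Lambda+206)$;*

*(d) $\|\xi-\xi'\|\le2\|x-y\|+274$ for all $\xi\in\partial f(x)$ and $\xi'\in\partial f(y)$.*

*Proof.* 1. Since $|\ell_i+q|+q=\max\{\ell_i+2q,-\ell_i\}$, the function $P$ is convex and

$$P_0(x)\le P(x)\le P_0(x)+\eta\|x\|^2.\tag{4.3}$$

Thus $D$ is strictly convex, and $A+\theta D$ is $1$-strongly convex for every $\theta\ge0$. From (4.2), (4.3) and $\langle z,x-z\rangle\ge-\|\Pi(x-z)\|$ we get

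$$A(x)-A(z)\ge\tfrac12\|x-z\|^2-\eta.\tag{4.4}$$

For $\beta=0$ we have $A+D\ge A(z)-201\eta>A(z)-1/8$. For $\beta=13$ we have

$$A(z+w)\le A(z)+\tfrac{13}2+2\eta,\qquad D(z+w)\le-7-196\eta,$$

so $\min(A+D)\le A(z)-1/2$. This minimum is a finite concave function of $\beta\in\mathbb R$, and hence is continuous. Choose $\beta\in[0,13]$ for which it equals $A(z)-1/8$. By (4.4),

$$f^*=\min(A+D)=A(z)-\tfrac18.\tag{4.5}$$

Assertion (a) follows from (4.4), (4.5), $A(z)\ge0$ and $f(0)\le P_0(0)\le5$.

2\. Near a point where $D<0$, we have $f=A+D$. There (b) follows from strong convexity and (4.5).

Now let $D(x)\ge0$ and $\xi\in\partial f(x)$. By the Clarke rules for sums and minima, $\xi\in\partial F(x)$ for some $F=A+\theta D$ with $\theta\in[0,1]$ and $\theta D(x)=0$. In particular $F(x)=A(x)=f(x)$. Since $D(z)<0$, strong convexity gives

$$\|\xi\|^2\ge2\big(F(x)-F(z)\big)\ge2\big(A(x)-A(z)\big).\tag{4.6}$$

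We claim that $\|\xi\|\ge1/2$. For $\|x-z\|\ge1$ this follows from (4.4) and (4.6).

For $\|x-z\|<1$, put $p=\Pi(x-z)$ and $y=x-p$. Then $\|x\|,\|y\|\le2$ and $\Pi y=z$. Hence $P_0(y)=P_0(z)$ and $\langle w,y\rangle=0$, so $D(y)<0$. Also

$$0\le D(x)\le19\|p\|-192\eta,$$

so $\|p\|\ge8\eta$. By convexity of $F$,

$$\langle\xi,p\rangle\ge F(x)-F(y)\ge A(x)-A(y)\ge\langle z,p\rangle+2\|p\|-4\eta\ge\tfrac12\|p\|.$$

This proves the claim. Now (4.5) and (4.6) give $f(x)-f^*\le\frac12\|\xi\|^2+\frac18\le\|\xi\|^2$, which is (b).

3\. Put $\Gamma_i=\{\ell_i+q=0\}$. Every $\xi_P\in\partial P(x)$ has the form

$$\xi_P=2\eta x+\sum_i\lambda_is_i\nabla\ell_i-2\sigma x\sum_i\lambda_i(1-s_i),\tag{4.7}$$

where $s_i\in[-1,1]$, and $s_i=\operatorname{sign}(\ell_i(x)+q(x))$ if $x\notin\Gamma_i$.

Letting $x$ tend to infinity along a ray in (4.2) shows that $\sum_i\lambda_i|\langle\nabla\ell_i,v\rangle|\le6\|v\|$ for all $v$. So the second term of (4.7) has norm at most $6$, and $P_0(x)\le5+6\|x\|$.

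If $\|x\|\le5$, the third term has norm at most $2\eta\|x\|\le1$. If $\|x\|>5$, we use that $s_i<1$ forces $|\ell_i(x)|\ge\sigma\|x\|^2$. The norm of the third term is then at most $4P_0(x)/\|x\|\le28$. In all cases

$$\|\xi_P-2\eta x\|\le34.$$

If $D(x)\le0$, then $\eta\|x\|^2\le13\|x\|+200\eta$, which implies $\eta\|x\|\le14$. At such points every subgradient of $D$ has norm at most $34+56+13=103$. It follows that $\|\xi-(1+2\eta)x\|\le137$ for all $x$ and all $\xi\in\partial f(x)$. This gives (d).

4\. The sets $\Gamma_i$ and $\{D=0\}$ are zero sets of strictly convex functions, so a line meets each of them at most twice. Outside their union, $f$ is locally a quadratic whose Hessian lies between $I$ and $(1+6\eta)I$. On a segment without kinks the gradient is continuous. This proves (i) and (iii) of Definition 1.1 with $L=2$.

On $\Gamma_i$ we have $\|\nabla\ell_i+2\sigma x\|^2=\|\nabla\ell_i\|^2-4\sigma\ell_i(0)\le9/4$. Hence

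$$\operatorname{diam}\partial f(x)\le2\operatorname{diam}\partial P(x)+103\cdot\mathbf 1_{\{D(x)=0\}}\le6\sum_{i:\,x\in\Gamma_i}\lambda_i+103\cdot\mathbf 1_{\{D(x)=0\}}.$$

Summing along a line gives at most $12\Lambda+206$, which proves (c). ∎

## 5. Lower bounds for methods with a local oracle

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. In other words, the answer is determined by the germ of the function at $x$. Values, whole subdifferentials and higher derivatives are all local information.

**Theorem 5.1.** *Let $N\ge2$ and $L\ge4\mu$. Consider any randomized method that outputs $\hat x$ after $N$ calls to a local oracle.*

*(a) If $n\ge C\ln N$, there is $f\in\mathcal F_n$ such that, with probability at least $4/5$,*

$$f(\hat x)-f^*\ge\frac{c\,\Delta^2}{\mu\ln N}.$$

*(b) If $n\ge N^{CN}$, or if the method is deterministic and $n\ge N+3$, the same holds with right side $c\,\Delta^2/\mu$.*

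We first hide the entrance to the channel. The following lemma is a version of the usual bisection lower bound (compare [4, 13]), with the form of the function adapted to Lemma 4.1.

**Lemma 5.1.** *Let $M\ge1$ be an integer, $k=20M$ and $\zeta=\frac12(10k)^{-k}$. There is a random function*

$$\chi(t)=\psi(t)+4|t-a|,\qquad\psi(t)=\frac1k\sum_{j=1}^k|t-b_j|,\qquad a,b_j\in[-\tfrac12,\tfrac12],$$

*with the following property. Any procedure that adaptively requests the germ of $\chi$ at $M$ points has, with probability at least $9/10$, all these points at distance greater than $\zeta$ from $a$.*

*Proof.* Let $s_1,\dots,s_k$ be independent uniform signs. Put $h_j=(10k)^{-j}$, $W_j=5-j/k$, $a_0=0$, and

$$a_j=a_{j-1}+s_jh_j,\qquad b_j=a_{j-1}-s_jkW_jh_j,$$

$$\chi_j(t)=\frac1k\sum_{i\le j}|t-b_i|+W_j|t-a_j|,\qquad I_j=[a_j-h_j/2,\ a_j+h_j/2].$$

Take $a=a_k$ and $\chi=\chi_k$. The intervals $I_j$ are nested. Given $s_1,\dots,s_{j-1}$, the two possible intervals $I_j$ are disjoint.

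The points $a_j$ and $b_j$ lie in $I_{j-1}$. Their mean with weights $W_j$ and $1/k$ is $a_{j-1}$, and $W_j+1/k=W_{j-1}$. Hence $\chi_j=\chi_{j-1}$ outside $I_{j-1}$. It follows that $\chi=\chi_j$ outside $I_j$.

Reveal the signs only when they are needed. If $j<k$ signs are known and the current query lies in $I_j$, reveal the next sign and repeat. Once the query lies outside $I_j$, the known signs determine the answer. After each revealed sign, the process continues with conditional probability at most $1/2$. So the $M$ queries reveal at most $2M$ signs in expectation.

A query in $I_k=[a-\zeta,a+\zeta]$ causes all $k$ signs to be revealed. By Markov's inequality this has probability at most $1/10$. ∎

*Proof of Theorem 5.1.* 1. Treat the output as one more query, and put $M=N+1$. Take $\chi$ and $\zeta$ from Lemma 5.1. Let $t$ denote the first coordinate of $x$, and put

$$\eta=\zeta/2000,\qquad z=ae_1,\qquad\tau(x)=t+q(x).$$

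We will apply Lemma 4.1 with a value of $\Lambda$ that depends only on $N$. Put $\Delta_0=12\Lambda+206$. The rescaled function

$$x\mapsto\frac{\Delta^2}{2\mu\Delta_0^2}\,f\Big(\frac{2\mu\Delta_0}\Delta\,x\Big)$$

belongs to $\mathcal J_n(4\mu,\Delta)$ and satisfies (1.1) with constant $\mu$. Its initial error is at most $\Delta^2/\mu$, so it lies in $\mathcal F_n$.

It is therefore enough to work with the unscaled function and to show that $D>0$ at all queries with probability at least $4/5$. By Lemma 4.1(a), the rescaled error is then at least

$$\frac{\Delta^2}{20\mu\Delta_0^2}.\tag{5.1}$$

We will use the inequalities

$$D(x)\ge2\|\Pi(x-z)\|+q(x)-\beta\langle w,x\rangle-\frac\zeta{10},\qquad|t-a|+q(x)\ge|\tau(x)-a|.\tag{5.2}$$

The first follows from (4.2), (4.3) and $\sigma\le\eta$.

2\. We prove (a). Let $m=\lceil338\ln(10M)\rceil$, so that $n\ge m+1$ if $C$ is large enough. Write $x=(t,u,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-1}$, and let $\Pi$ project onto the coordinates $(t,u)$.

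For $\theta$ uniform on the unit sphere of $\mathbb R^m$, we have $\mathbb E|\langle\theta,u\rangle|=\alpha_m\|u\|$ with $\alpha_m\ge\sqrt{2/(\pi m)}$. Approximate the uniform measure by a finitely supported probability measure on the sphere, and multiply by $5/(2\alpha_m)$. This gives a function $Z(u)=\sum_i\lambda_i|\langle\theta_i,u\rangle|$ with

$$2\|u\|\le Z(u)\le3\|u\|,\qquad\sum_i\lambda_i\le4\sqrt m.$$

Take $P_0(x)=\chi(t)+Z(u)$. Since $3|t-a|\le\chi(t)-\chi(a)\le5|t-a|$, conditions (4.1) and (4.2) hold, with $\Lambda\le5+4\sqrt m$. Choose $w$ uniformly on the unit sphere of the $u$-space, independently of everything else.

Run the method on the function $A$. This function does not depend on $w$, and it equals $\chi(\tau(x))$ plus a fixed nonrandom function. So each query can be answered from the germ of $\chi$ at one point. By Lemma 5.1, with probability at least $9/10$ all queries satisfy $|\tau(x)-a|>\zeta$.

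The queries of this run are independent of $w$. The standard bound for spherical caps gives

$$\mathbb P\{\langle w,x\rangle>\|u\|/13\}\le e^{-m/338}\le\frac1{10M}$$

for each of them. Thus, with probability at least $4/5$, all queries satisfy both $|\tau(x)-a|>\zeta$ and $\beta\langle w,x\rangle\le\|u\|$. Since $2\|\Pi(x-z)\|\ge|t-a|+\|u\|$, (5.2) then gives

$$D(x)\ge|\tau(x)-a|-\zeta/10>0.$$

On this event $f=A$ near every query, so the run on $f$ coincides with the run on $A$. By averaging, some fixed pair $(\chi,w)$ achieves probability at least $4/5$ over the randomness of the method alone. Finally $\Delta_0^2\le C\ln N$, and (5.1) gives (a).

3\. We prove (b). Let $w$ be a unit vector orthogonal to $e_1$, let $\Pi$ project onto $\operatorname{span}\{e_1,w\}$, and take

$$\begin{aligned}P_0(x)&=\psi(t)+2|t-a+\langle w,x\rangle|+2|t-a-\langle w,x\rangle|\\&=\psi(t)+4\max\{|t-a|,|\langle w,x\rangle|\}.\end{aligned}$$

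Since $\psi$ is $1$-Lipschitz, (4.1) and (4.2) hold, with $\Lambda=5$. So $\Delta_0$ is an absolute constant. Here

$$A(x)=\tfrac12\|x\|^2+5q(x)+\psi(\tau(x))+4\max\{|\tau(x)-a|,|\langle w,x\rangle|\}.$$

Run the method on $A_0(x)=\frac12\|x\|^2+5q(x)+\chi(\tau(x))$, which does not depend on $w$. Suppose that a query satisfies

$$|\tau(x)-a|>\zeta,\qquad|\langle w,x\rangle|\le|\tau(x)-a|/26.\tag{5.3}$$

Then $A=A_0$ near $x$, and (5.2) gives $D(x)>\zeta/2-\zeta/10>0$. So $f=A_0$ near $x$. It remains to arrange (5.3) at all queries. The first condition holds at all of them with probability at least $9/10$, by Lemma 5.1.

For a deterministic method, fix a function $\chi$ for which this happens. Then choose $w$ orthogonal to $e_1$ and to all $M$ queries, which is possible when $n\ge N+3$.

For a randomized method, choose $w$ uniformly on the unit sphere of $e_1^\perp$. The first condition in (5.3) implies $|\tau(x)-a|\ge\vartheta\|x\|$ with $\vartheta=\zeta\sigma/3$. This is immediate for $\|x\|\le3/\sigma$. For larger $x$ it follows from $|\tau(x)-a|\ge3\|x\|-\|x\|-1\ge\|x\|$.

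By Chebyshev's inequality, each query has $|\langle w,x\rangle|>\vartheta\|x\|/26$ with probability at most $676/(\vartheta^2(n-1))$. So (5.3) holds at all queries with probability at least $4/5$ once $n\ge1+6760M/\vartheta^2$. This threshold is at most $N^{CN}$. Averaging over $(\chi,w)$ completes the proof. ∎

Theorem 5.1(a) and Corollary 3.1 together give (1.4).

**Remark 5.1.** The exponential factor in Theorem 3.2 is also necessary. For the unscaled functions of part 2, Lemma 4.1(b) and (d) show that every $(1/5,\,10^{-4})$-near-stationary point has error less than $1/10$. So take $L=2$, $H=6$, $\gamma=1/5$ and $\rho=10^{-4}$. For large $\Delta$ and $n\ge C\Delta^2$, finding a near-stationary point with probability $1/2$ requires $e^{c\Delta^2}$ calls.

**Remark 5.2.** The upper bound cannot be derived from (1.1)–(1.3) alone. By Lemma 4.1(d), the unscaled functions of part 2 satisfy (1.3) with constants independent of $N$, yet their error stays at least $1/10$ for $N\le e^{cn}$. This is the obstruction found in [4]. Theorem 3.1 avoids it by using the full strength of Definition 1.1.

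## Conclusion

We have determined how far the error floor of [2] can be lowered for nonconvex PL functions with a bounded sum of gradient jumps, when $\kappa\ge4$ and $(n\kappa)^2\le N\le e^{cn}$. The possible gain is a factor of order $\ln N$.

The two methods complement each other. The gradient method of [2] reaches the level $\Delta^2/\mu$ at a cost independent of the dimension, and by Theorem 5.1(b) no method with this property improves that level by more than a constant factor. Random search then reaches any fixed fraction of this level at a cost linear in $n$. In the stated range, no local information improves the order of its error.

Several questions remain open. For budgets between roughly $\ln n/\ln\ln n$ and $n\kappa$, our randomized bounds differ by a factor of order $\ln N$. We also do not know whether a deterministic method can gain the factor $\ln N$ with a number of calls polynomial in $n$. The numerical constants have not been optimized.
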